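# Local Limit Approximations Are Optimal in Polynomial Time: A Computational Bernstein–von Mises Theorem for Network Information Spreading Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the message spreading model of Magner (2022), each vertex reached by a cascade adopts a noisy, biased average of the messages of a hidden set of infectors. The likelihood has exponentially many terms, and Magner proposed maximizing a Gaussian local limit approximation instead. We ask how much information this discards.

Suppose that vertices have about $k$ active neighbors and that the noise level is $2^{-L}$. Once $L$ exceeds a constant multiple of $k$, the loss is enormous, because the data determine the parameters to exponential accuracy. We prove that for $L\le k^{2-\epsilon}$, no polynomial-time procedure can use the lost information, assuming the worst-case hardness of lattice problems. First, on any graph with large active neighborhoods, the cascade is computationally indistinguishable from a smoothed one. Second, for cascades of bounded depth that satisfy a non-lattice condition, the standardized error of the Gaussian estimator is indistinguishable from a standard normal vector *independent of all the data*. That estimator is therefore optimal among polynomial-time estimators, including the leading constant. The exponent $2$ is sharp.

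**Keywords:** spreading processes, local central limit theorem, Bernstein–von Mises theorem, statistical–computational gaps

## 1. Introduction

An infection that spreads over a network often carries a message, such as an opinion or a genome, that changes in transit. An observer may see who was infected, when, and with which message, without seeing who infected whom.

**Estimation from a single cascade.** In the model of Magner (2022), a newly infected vertex takes a weighted average of its infectors' messages, shrinks it toward a bias $b$ by an amount $a$, and adds noise. The goal is to estimate $(a,b)$. A vertex with $k$ active neighbors contributes a sum over $2^k-1$ infector sets to the likelihood. Magner replaces this sum by a Gaussian density, and suggests that local limit theorems may be a general route to tractable estimators with guarantees. The value of that program depends on one question: *can any feasible method do better than the local limit approximation?*

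**Challenges inherent in the problem.** When the noise is large, the sum can be estimated by sampling. We study small noise, where sampling breaks down. There are three obstacles.

- A weighted average of generic real numbers identifies the subset that was averaged. The true density is a collection of narrow spikes, and no local limit theorem holds at their scale.
- The spikes are very informative about $(a,b)$, so no information-theoretic argument can show that the approximation is optimal.
- Each message is an input to later messages. The observations are dependent, and the information they carry is itself random.

### 1.1. Prior work/State of the art

Magner (2022) treats a fixed noise law, using a local limit theorem of Mineka and Silverman (1970). That paper states an $o(1)$ relative error bound for the log likelihood and, under a well-posedness condition, an $o(1)$ distance between maximizers. It does not address rates or optimality.

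**Alternative methods from the literature.** Gaussian surrogates are used for collective graphical models (Liu et al., 2014) and aggregated votes (Rosenman and Viswanathan, 2018). Goodman (2022) bounds the distance between saddlepoint and exact maximum likelihood estimators. These methods rest on the surrogate being close to the true likelihood, which fails here. Thompson et al. (2026) fit an influence model with hidden attention by expectation-maximization.

**Limit theorems, subset sums and lattices.** The closest work in spirit is that of De and Kunisky (2026), who prove central limit theorems for high-dimensional tensors against low-degree tests. Our gap comes from resolution, occurs for scalar observations, and concerns all polynomial-time procedures.

Lattice assumptions have yielded hardness results for Gaussian mixtures (Bruna et al., 2021) and number partitioning (Vafa and Vaikuntanathan, 2025). We borrow three techniques from the literature on lattices and subset sums.

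- Lemma 14 is a real-valued version of the search-to-decision argument of Impagliazzo and Naor (1996). See also Micciancio and Mol (2011).
- Lemma 15 applies the lossy-matrix argument of Goldwasser et al. (2010) and Micciancio and Peikert (2013). It views numbers as digit vectors, as do Lyubashevsky et al. (2010).
- Theorem 12(ii) adapts the method of Lagarias and Odlyzko (1985) and Frieze (1986), which Gamarnik and Zadik (2018) applied to regression.

### 1.2. Our contributions

Our main result is a Bernstein–von Mises theorem that holds for every polynomial-time observer, even where it is false information-theoretically. We know of no earlier theorem of this kind. For regular cascades of bounded depth, with equal weights and $\Theta(k)$ active neighbors per vertex, the results give the following picture.

| Noise $2^{-L}$ | Status of the Gaussian estimator | Hypothesis |
|---|---|---|
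| $C\log n\le L\le ck$ | Optimal among all estimators | None |
| $Ck\le L\le k^{2-\epsilon}$ | Optimal in polynomial time, but exponentially worse than exhaustive search | Lattice hardness |
| $L\ge Ck^2$ | Superseded by a polynomial-time estimator with exponentially small error | None |

### 1.3. Organization of the paper

Section 2 states the model and the results. Section 3 discusses their limits, Section 4 lists notation, and Section 5 contains the proofs.

## 2. Main results

### 2.1. Problem statement and notation

Fix $\kappa\in(0,1/4)$. Limits are as $n\to\infty$. Constants $c,C>0$ depend only on $\kappa$, and on the depth $H$ when it is bounded. We write $\phi,\Phi$ for the standard normal density and distribution function.

**Definition 1 (Cascade).** *Run the independent cascade model (Kempe et al., 2003) on a graph with vertex set $[n]$, with transmission probabilities $p_{wv}\in[\kappa,1-\kappa]$ and no external infections. Condition on the observed infection sequence $(S_0,\dots,S_H)$. The active neighbors of $v\in S_t$, $t\ge1$, are its neighbors in $S_{t-1}$, and they form the set $\mathcal{NA}(v)$.*

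Under this conditioning the infector sets $\mathcal I(v)$ are independent. The set $\mathcal I(v)$ contains each $w\in\mathcal{NA}(v)$ independently with probability $p_{wv}$, conditioned on being nonempty.

Let $N=|S_1|+\dots+|S_H|$. Let $k$ and $K$ be the smallest and largest values of $|\mathcal{NA}(v)|$. We assume throughout that $k\ge n^\kappa$.

**Definition 2 (Message model).** *The weights $\omega_{wv}=|\langle \boldsymbol f^{(w)},\boldsymbol f^{(v)}\rangle|$ are known multiples of $1/n$ in $[\kappa,1]$. Messages lie in $\mathbb R^m$. Those of $S_0$ are independent and uniform on $[0,1]^m$. For every other infected vertex,*

$$T_v=\sum_{w\in\mathcal I(v)}\omega_{wv}M_w,\qquad D_v=\sum_{w\in\mathcal I(v)}\omega_{wv},\qquad M_v=ab\,\mathbf 1+(1-a)\frac{T_v}{D_v}+\tau Z_v. \tag{1}$$

*The $Z_v$ are independent standard normal vectors, and $\tau=2^{-L}$ for an integer $L$ with $\log_2n\le L\le \mathrm{poly}(n)$. The unknown parameter is $\theta=(a,b)\in\Theta=[\kappa,1-\kappa]^2$.*

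We write $s=1-a$ and $R_v=T_v/D_v$. The collection of all messages is $M$, and $\mathcal L(\theta)$ is its log likelihood.

**Remark 3.** For $m=1$, this is model (1) of Magner (2022) with Gaussian noise. A lower bound on $k$ is needed, since two vertices with one active neighbor each typically reveal $\theta$ to accuracy about $\tau$.

**Definition 4 (Efficient procedure).** *A test or estimator is efficient if it is a randomized circuit of size $\mathrm{poly}(n)$. It may depend arbitrarily on the graph, the infection sequence and the known model parameters. It reads real inputs after randomized rounding to $\mathrm{poly}(n)$ bits. The advantage of a test is the absolute difference of its acceptance probabilities under two laws.*

Our reductions perform arithmetic and sampling to polynomially many bits. This changes probabilities by exponentially small amounts, which we ignore.

Our hardness hypothesis is learning with errors in its normal form. For an integer function $\lambda=\lambda(d)$, put $q=2^\lambda$. Let $A\in\mathbb Z_q^{d\times d}$ be uniform, and let $e,e'\in\mathbb Z^d$ have independent rounded $\mathcal N(0,d^2)$ entries. The hypothesis $\mathrm{LWE}(\lambda)$ says that circuits of size $\mathrm{poly}(d)$ have advantage $d^{-\omega(1)}$ in distinguishing $(A,Ae+e'\bmod q)$ from uniform.

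For $C\log d\le\lambda\le d^{1-\epsilon}$, this follows from the worst-case hardness, for polynomial-size quantum circuits, of approximating the length of a shortest lattice vector within a factor $d2^\lambda$ (Regev, 2009; Applebaum et al., 2009; Peikert et al., 2017).

**Definition 5 (Admissible parameters).** *Put $c_0=\kappa/300$ and $d=\lfloor\kappa k/(30\ln n)\rfloor$. The parameters are admissible if $mH\ln n\le c_0k$ and one of the following holds:*

*(a) $mL\le c_0k$;*

*(b) $m\lceil L/\lambda(d)\rceil\le d$ for some $\lambda\le\mathrm{poly}(d)$ such that $\mathrm{LWE}(\lambda)$ holds.*

For scalar messages, every $L=O(k)$ is covered by the hardness of polynomial-factor lattice approximation. Every $L\le k^{2-\epsilon}$ is covered by taking $\lambda=\lceil d^{1-\epsilon/2}\rceil$. In case (a), the results below need no hypothesis and apply to all procedures, efficient or not.

### 2.2. Main theoretical results

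**Removing the fine structure of the likelihood.** Our first theorem says that efficient procedures cannot see the spikes.

**Definition 6 (Blurred cascade).** *Let $\eta=n^{-13}$. The blurred cascade is defined by (1), with $T_v$ replaced by $T_v+\eta^tZ_v'$ for $v\in S_t$. The $Z'_v$ are further independent standard normal vectors.*

The blur does not depend on $L$. It shrinks with $t$ because repeated averaging brings the messages closer together.

**Theorem 7 (Computational local limit theorem).** *Suppose that the parameters are admissible. On every graph, for every polynomial size bound and all large $n$, no test of that size distinguishes the true messages from the blurred messages with advantage greater than $1/n$. This holds uniformly in $\theta\in\Theta$, even if the test knows $\theta$.*

**The Gaussian approximation.** Let $m=1$. Let $\mu_v$ and $\sigma_v^2$ be the mean and variance of $R_v$ given the messages of $\mathcal{NA}(v)$. They are computable in polynomial time: add one neighbor at a time, and track $\mathbb E[T_v^j;D_v=y]$ for $j=0,1,2$ and the at most $n^2$ values of $y$.

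In terms of $\vartheta=(\vartheta_1,\vartheta_2)=(1/s,\,ab/s)$, define

$$z_v(\vartheta)=\frac{\vartheta_1M_v-\vartheta_2-\mu_v}{\sigma_v},\qquad \hat{\mathcal L}(\vartheta)=N\ln\vartheta_1-\frac12\sum_v z_v(\vartheta)^2. \tag{2}$$

This is Magner's Gaussian substitution, made with the exact moments of $R_v$ and with the negligible noise $\tau$ omitted.

The function $\hat{\mathcal L}$ is strictly concave, and its maximizer $\hat\vartheta$ is explicit. Let bars denote averages with weights $\sigma_v^{-2}$, and put $[x,y]=\sum_v\sigma_v^{-2}(x_v-\bar x)(y_v-\bar y)$. Then $\hat\vartheta_1$ is the positive root of
$$[M,M]u^2-[M,\mu]u-N=0,$$
and $\hat\vartheta_2=\hat\vartheta_1\bar M-\bar\mu$. Let $(\hat a,\hat b)$ be the corresponding estimate of $\theta$, and let $\hat J=-\nabla^2\hat{\mathcal L}(\hat\vartheta)$.

Like any local limit theorem, ours needs a non-lattice condition. It involves only polynomially large frequencies, so it can be checked from the data.

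**Definition 8 (Regularity).** *For $v\in S_t$, let $r_v$ be the range of the messages of $\mathcal{NA}(v)$, and let $W_w$ be these messages rescaled affinely to have minimum $0$ and maximum $1$. The vertex $v$ is regular if the original messages lie in $[-1,2]$, if $r_v\ge n^{-t}$, and if*

$$\sum_{w\in\mathcal{NA}(v)}\bigl(1-\cos(\xi\,\omega_{wv}(W_w-y))\bigr)\ge n^{\kappa/2}\quad\text{for all } y\in[-1,2],\ \ \tfrac12\le|\xi|\le n^{15t}. \tag{3}$$

*The cascade is regular if, with probability $1-o(1)$, all vertices of $S_1\cup\dots\cup S_H$ are regular.*

The next three results assume the following.

> **(A)** The parameters are admissible, $m=1$, $H$ is bounded, $N\ge n^\kappa$, and $L\ge16H\log_2n$. The parameter $\theta$ is drawn from a fixed continuous density on $\Theta$.

The density may be supported on an arbitrarily small open set.

**Theorem 9 (Computational Bernstein–von Mises theorem).** *Assume (A), and suppose that the cascade is regular. Let $Z\sim\mathcal N(0,I_2)$ be independent of $M$. Then every efficient test has advantage $o(1)$ in distinguishing*

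$$\bigl(M,\ \hat J^{1/2}(\vartheta-\hat\vartheta)\bigr)\qquad\text{from}\qquad(M,\ Z).$$

Thus no efficient computation on the data can predict any part of the Gaussian estimator's error. Define the standard errors

$$\mathrm{se}(a)=\frac{\sqrt{(\hat J^{-1})_{11}}}{\hat\vartheta_1^{2}},\qquad \mathrm{se}(b)=\frac{\sqrt{(-\hat b,1)\hat J^{-1}(-\hat b,1)^{\mathsf T}}}{|\hat\vartheta_1-1|}.$$

**Corollary 10 (Optimality with the sharp constant).** *Under the hypotheses of Theorem 9, for every $t>0$ and every efficient estimator $\tilde a$,*

$$\limsup_{n\to\infty}\Pr\bigl[|\tilde a-a|\le t\,\mathrm{se}(a)\bigr]\ \le\ 2\Phi(t)-1\ =\ \lim_{n\to\infty}\Pr\bigl[|\hat a-a|\le t\,\mathrm{se}(a)\bigr].$$

*The same holds for $b$.*

**Proposition 11 (Regular cascades).** *Under (A), the cascade is regular in each of the following cases.*

*(i) $H=1$, with any graph, weights and transmission probabilities.*

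*(ii) The weights equal $1$, the transmission probabilities are equal, and consecutive generations are joined by $k$-regular bipartite graphs whose biadjacency matrices have second singular value at most $\sqrt k\,n^{o(1)}$.*

Case (i) covers Erdős–Rényi graphs of mean degree at least $n^{2\kappa}$ with a constant fraction of seeds, since these are infected in one step with high probability. Case (ii) covers $H$ rounds of opinion dynamics on a complete or non-bipartite Ramanujan graph, in which each agent listens to a hidden random set of neighbors in each round.

**The information that is lost.** The restriction to efficient estimators is essential, and so is the upper bound on $L$.

**Theorem 12 (Estimation by tracing infectors).** *Suppose that $L\ge20\log_2n$ and that three vertices of $S_1$ have all incoming weights equal to $1$.*

*(i) If $mL\ge13K$, some estimator satisfies $\|\tilde\theta-\theta\|_\infty\le n^32^{-L}$ with probability $1-o(1)$, uniformly on $\Theta$.*

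*(ii) If $m=1$ and $L\ge37K^2$, an efficient estimator does so.*

**Corollary 13 (A barrier on every graph).** *Suppose that the parameters are admissible.*

*(i) If $\theta$ is uniform on $\Theta$, every efficient estimator has $\|\tilde\theta-\theta\|_\infty\ge n^{-17H}$ with probability $1-o(1)$.*

*(ii) Let $m=1$ and $L\ge CK$. No efficient procedure, given $\theta'$ and messages generated at $\theta$, finds the sign of $\mathcal L(\theta')$ with probability at least $2/3$ for all $\theta,\theta'\in\Theta$.*

Part (ii) shows that the intractability which motivates Magner's approximation is real at small noise, even on typical data.

For long messages, such as genomes, the gap already appears at inverse-polynomial noise. Take unit weights, $H=1$, $N\ge3$, $K=O(k)$, $m=\lfloor c_0k/\ln n\rfloor$ and $\tau\asymp n^{-B}$, for any large constant $B$. Exhaustive search has error $O(n^{3-B})$. Under polynomial-factor lattice hardness, efficient estimators have error at least $n^{-17}$.

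## 3. Conclusions and future work

The local limit approximation can be extremely far from the likelihood and still retain everything that an efficient estimator can use. The reason is Lemma 14, which needs no hardness hypothesis: any procedure that notices the fine structure can be turned into one that identifies infector sets.

The results have limits. They are conditional outside case (a) of Definition 5. Theorem 9 concerns small noise, scalar messages and bounded depth, and it averages over a prior. It would be interesting to find the sharp constant for long messages, and to treat interactions that depend on the messages themselves, as in bounded-confidence models.

## 4. Glossary of notation

1. $H$, $N$: the depth of the cascade and the number of infected non-seed vertices.
2. $\mathcal{NA}(v)$, $\mathcal I(v)$: the active neighbors and the infectors of $v$.
3. $k$, $K$: the smallest and largest numbers of active neighbors.
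4. $m$, $\tau=2^{-L}$, $\eta=n^{-13}$: message length, noise level and blur.
5. $R_v=T_v/D_v$: the average over the infectors, with conditional moments $\mu_v,\sigma_v^2$.
6. $\theta=(a,b)$, $s=1-a$, $\vartheta=(1/s,ab/s)$: the parameters.
7. $\hat{\mathcal L}$, $\hat\vartheta$, $\hat J$: the Gaussian log likelihood, its maximizer and its observed information.
8. $\|x\|_J=(x^{\mathsf T}Jx)^{1/2}$.

## 5. Proofs

A quantity is *negligible* if it is $n^{-\omega(1)}$. Distances between laws are in total variation. The noiseless update preserves $[0,1]^m$ and contracts by a factor of at most $1-\kappa$. Hence, however many vertices are blurred, all messages and their means given the infectors lie in $[-1,2]^m$ outside a negligible event.

### 5.1. Proof of the computational local limit theorem, Theorem 7

We first study one vertex. Let $k\le\ell<n$ and $n^{-13H}\le h\le1$. Let $x\in\{0,1\}^\ell$ indicate its infector set. Let $W_1,\dots,W_\ell\in\mathbb R^m$ be independent of $x$ and have independent coordinates. Each coordinate is either uniform on $[0,1]$, or normal with mean in $[-1,2]$ and standard deviation in $[h,1]$. Put

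$$D=\sum_ix_i\omega_i,\qquad T=\sum_ix_i\omega_iW_i+\kappa\tau Z.$$

Here $Z$, and $Z'$ below, are independent standard normal vectors.

Shifting one coordinate of $W$ by $t$ changes its law by at most $|t|/h$. Shifting $\mathcal N(\mu,\sigma^2I)$ by a vector $t$ changes it by at most $\|t\|/\sigma$.

We use the following form of the theorem of Goldreich and Levin (1989). Given $\gamma>0$ and oracle access to $\Pi:\{0,1\}^\ell\to\{\pm1\}$, one can list at most $4/\gamma^2$ vectors in time $\mathrm{poly}(\ell/\gamma)$. With probability at least $1/2$, the list contains every $x$ such that $|\mathbb E_r\,\Pi(r)(-1)^{\langle r,x\rangle}|\ge\gamma$, where $r$ is uniform.

**Lemma 14 (Detecting a blur identifies the infectors).** *Suppose that a test $\Psi$ distinguishes $(W,D,T)$ from $(W,D,T+\rho Z')$ with advantage $\varepsilon$, where $\rho\le\varepsilon^2n^{-7}h$. Then an algorithm with oracle $\Psi$ and running time $\mathrm{poly}(n/\varepsilon)$ recovers $x$ from $(W,D,T)$ with probability at least $\varepsilon^3/(512n^3)$.*

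**Proof.** Let $\Psi$ take values in $\{\pm1\}$. Draw $\delta\sim\mathcal N(0,\rho hI_m)$, a uniform $g\in\{0,\dots,\ell\}$ and a uniform bit $\beta$. For $r\in\{0,1\}^\ell$, put $W_i'=W_i+r_i\delta/\omega_i$ and

$$\Pi(r)=(-1)^{g+\beta}\,\Psi(W',D,T+g\delta+\beta\rho Z').$$

Take $r$ uniform and set $j=g-\langle r,x\rangle$. Then
$$T+g\delta=\sum_ix_i\omega_iW_i'+\kappa\tau Z+j\delta.$$
Given all variables except $W$, the array $W'$ is a shift of $W$. The expected distance between their laws is at most $n^2\kappa^{-1}\sqrt{\rho/h}$. Hence $\mathbb E[\Pi(r)(-1)^{\langle r,x\rangle}]$ is within twice this amount of

$$\mathbb E\bigl[(-1)^{j+\beta}\,\Psi(W,D,T+j\delta+\beta\rho Z')\bigr]. \tag{4}$$

The event $j=0$ has probability $1/(\ell+1)$ and is independent of $(x,W,Z,Z',\beta)$. It contributes $\pm\varepsilon/(\ell+1)$ to (4).

If $j\ne0$, adding $\rho Z'$ changes the law of $j\delta$ by at most $\|Z'\|\sqrt{\rho/h}$. The two values of $\beta$ therefore cancel, up to a total error of $\sqrt{m\rho/h}$. Consequently,

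$$\bigl|\mathbb E[\Pi(r)(-1)^{\langle r,x\rangle}]\bigr|\ge\frac\varepsilon n-\frac{3n^2}{\kappa}\sqrt{\rho/h}\ge\frac{\varepsilon}{2n}.$$

Put $\gamma=\varepsilon/(4n)$ and fix all randomness except $r$, including the coins of $\Psi$. With probability at least $\gamma$, the correlation over $r$ is at least $\gamma$ in absolute value. Run the Goldreich–Levin algorithm and output a random member of its list. This succeeds with probability at least $\gamma^3/8$. ∎

**Lemma 15 (The infectors stay hidden).** *For admissible parameters and large $n$, an efficient procedure recovers $x$ from $(W,D,T)$ with probability at most $n^{-11}$. In case (a), this holds for every procedure.*

**Proof.** Put $w_0=hn^{-14}$. Replace the density of each coordinate of $W$ by its averages over the cells $w_0[j,j+1)$, $j\in\mathbb Z$. By the shift bound, this costs at most $w_0/h$ per coordinate, and at most $n^{-12}$ in total.

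Take $q=2^\lambda$ in case (b) and $q=2$ in case (a). Let $f=\lceil L/\log_2q\rceil$. We may now write

$$W_{ij}=w_0\Bigl(C_{ij}+\sum_{l=1}^{f}B_{i,(j,l)}\,q^{-l}+q^{-f}U_{ij}\Bigr).$$

The integers $C_{ij}$, the uniform digits $B_{i,(j,l)}\in\{0,\dots,q-1\}$ and the uniform variables $U_{ij}\in[0,1]$ are independent.

Delete the $U$ terms from $T$, keeping them in $W$. This shifts $T$ by a vector of norm at most $n^{3/2}w_0\tau$. Because $T$ contains the noise $\kappa\tau Z$, the cost is at most $n^{-12}$.

Put $y_i=n\omega_ix_i\in\{0,\dots,n\}$. Once all randomness except $x$ is fixed, the procedure's input depends on $x$ only through

$$\sum_iy_i,\qquad\sum_iy_iC_i,\qquad\sum_iy_iB_i. \tag{5}$$

The first sum takes at most $n^2$ values. Outside a negligible event, all $|W_{ij}|\le n$, and the second takes at most $(7n^3/w_0)^m\le n^{31mH}$ values. In case (a), the third sum enters only through $m$ integers in $[0,n^22^L)$.

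In case (b) we have $mf\le d$, so we may pad each $B_i$ to a uniform vector in $\{0,\dots,q-1\}^d$. Replace these vectors, one at a time, by
$$B_i=Ae_i+e_i'\bmod q,$$
with a common uniform matrix $A$. The whole experiment, including the comparison of the output with $x$, has size $\mathrm{poly}(n)=\mathrm{poly}(d)$. By $\mathrm{LWE}(\lambda)$, the success probability changes negligibly.

Outside a negligible event, all entries of $e_i,e_i'$ are at most $n^2$ in absolute value. The residue of $\sum y_iB_i$ modulo $q$ is determined by $\sum y_ie_i$ and $\sum y_ie_i'$, and its quotient lies in $[0,n^2)^d$. The third sum in (5) therefore takes at most $(3n^4)^{2d}n^{2d}\le n^{11d}$ values.

In both cases, Definition 5 leaves at most $e^{\kappa k/2}$ possible inputs. The procedure is correct for at most that many values of $x$, and each has probability at most $2e^{-\kappa k}$. Adding the errors gives a success probability of at most $2n^{-12}+n^{-\omega(1)}$. ∎

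**Completing the proof.** Order the non-seed vertices by infection time. Let the $j$th hybrid be the cascade in which the first $j$ vertices are blurred. A test with advantage greater than $1/n$ separates two consecutive hybrids with advantage at least $n^{-2}$. These hybrids differ at one vertex $v\in S_t$. In both, all earlier non-seed generations are blurred.

Condition on generations $0,\dots,t-2$, on the infector sets of generation $t-1$, and on the messages of $S_{t-1}\setminus\mathcal{NA}(v)$. The messages $W$ of $\mathcal{NA}(v)$ then have independent coordinates. These are uniform if $t=1$. Otherwise they are normal, with standard deviation in $[h,1]$ for $h=\kappa\eta^{t-1}/n$. We can fix the conditioned values so that the means lie in $[-1,2]$ and the advantage remains at least $\varepsilon=n^{-2}/2$.

Given $(W,D,T)$, set
$$M_v=ab\,\mathbf 1+sT/D+\tau\sqrt{1-s^2\kappa^2/D^2}\;Z'',$$
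with a fresh standard normal vector $Z''$, and simulate the remaining vertices. This produces one of the two hybrids. The input $(W,D,T+\eta^tZ')$ produces the other.

Since $\eta^t/h=n^{-12}/\kappa\le\varepsilon^2n^{-7}$, Lemma 14 recovers $x$ with probability at least $n^{-9}/4096$. This contradicts Lemma 15. ∎

### 5.2. Proof of the Bernstein–von Mises theorem, Theorem 9

We first show that a blurred average is Gaussian in a strong sense. For $v\in S_t$, let $\tilde R_v=(T_v+\eta^tZ_v')/D_v$.

**Lemma 16 (Local limit theorem with two derivatives).** *Let $H$ be bounded, and fix messages of $\mathcal{NA}(v)$ for which $v$ is regular. The law of $(\tilde R_v-\mu_v)/\sigma_v$ is within $n^{-2}$ of a density $f_v=\phi e^{g_v}$ with mean $0$, variance $1$ and $\sup|g_v''|\le n^{-c}$. Moreover, $f_v$ is within $n^{-c}$ of $\phi$, and*

$$\sigma_v^2\ge\frac{c}{|\mathcal{NA}(v)|^2}\,\min_y\sum_{w\in\mathcal{NA}(v)}(M_w-y)^2. \tag{6}$$

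**Proof.** Work with the rescaled messages $W_1,\dots,W_\ell\in[0,1]$. The blur becomes $\eta_0=\eta^t/r_v\in[n^{-13t}/3,\,n^{-12}]$. Let the $x_i$ be independent Bernoulli$(p_i)$ variables. Conditioning on $x\ne0$ only multiplies the density below by $1+O(e^{-\kappa k})$. Define

$$\bar D=\sum_i p_i\omega_i,\qquad\mu^\circ=\frac{\sum_i p_i\omega_iW_i}{\bar D},\qquad B^2=\sum_i p_i(1-p_i)\omega_i^2(W_i-\mu^\circ)^2,\qquad\sigma^\circ=\frac B{\bar D}.$$

Then $\bar D\asymp\ell$. Condition (3) at $\xi=1/2$ gives $cn^{\kappa/2}\le B^2\le\ell$.

*Step 1: an inversion formula.* Let $f$ be the density of $(\tilde R_v-\mu^\circ)/\sigma^\circ$. Fix $|z|\le2\ln n$, and put

$$y=\mu^\circ+\sigma^\circ z,\qquad\alpha_i=\frac{\omega_i(W_i-y)}B,\qquad X=\sum_i(x_i-p_i)\alpha_i,\qquad\Delta=\frac {D_v}{\bar D}.$$

We have $y\in[-1,2]$, $|\alpha_i|\le2/B$, and $\sum_i p_i(1-p_i)\alpha_i^2=1+O(|z|/B)$. Also $X-z=(T_v-yD_v)/B$, whose derivative in $z$ is $-\Delta$.

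Let $\eta'=\eta_0/B$, and let $\phi_{\eta'}$ be the $\mathcal N(0,\eta'^2)$ density. Conditioning on $x$ gives $f(z)=\mathbb E[\Delta\,\phi_{\eta'}(X-z)]$. Differentiate, and use Fourier inversion for $\phi_{\eta'}$ along the line $\zeta=z+\mathrm i\xi$. For $j=0,1,2$,

$$f^{(j)}(z)=\frac1{2\pi}\int_{\mathbb R}(-\zeta)^j\,e^{-\zeta z+\eta'^2\zeta^2/2}\;\mathbb E\bigl[\Delta^{j+1}e^{\zeta X}\bigr]\,d\xi. \tag{7}$$

For complex $|u|\le1$, let
$$G(u,\zeta)=\mathbb E\,e^{u(\Delta-1)+\zeta X}=\prod_i\psi_i(u\omega_i/\bar D+\zeta\alpha_i),\qquad\psi_i(w)=\mathbb E\,e^{w(x_i-p_i)}.$$
The expectation in (7) is the $(j+1)$st derivative of $e^uG$ at $u=0$. By Cauchy's estimate, it suffices to estimate $G$ uniformly in $u$.

*Step 2: low frequencies.* Let $|\xi|\le B^{1/10}$. Expanding $\ln\psi_i(w)=p_i(1-p_i)w^2/2+O(|w|^3)$ gives
$$G(u,\zeta)=e^{\zeta^2/2}\bigl(1+O(B^{-7/10})\bigr).$$
Since $-\zeta z+\zeta^2/2=-(z^2+\xi^2)/2$, this range contributes $\phi^{(j)}(z)+O(B^{-3/5})\phi(z)$ to (7).

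*Step 3: high frequencies.* For $|\mathrm{Re}\,w|\le1$, we have $|\psi_i(w)|\le\psi_i(\mathrm{Re}\,w)\,e^{-c(1-\cos\mathrm{Im}\,w)}$. Also $\sum_i\omega_i/\bar D\le1/\kappa$. Step 2 at $\xi=0$ therefore gives

$$|G(u,\zeta)|\le Ce^{z^2/2}\exp\Bigl(-c\sum_i(1-\cos\xi\alpha_i)\Bigr).$$

For $B^{1/10}\le|\xi|\le B/2$, the sum is at least $c\xi^2\ge cB^{1/5}$. For $B/2\le|\xi|\le n/\eta'$, it is at least $n^{\kappa/2}$ by (3). These ranges have polynomial length. For $|\xi|>n/\eta'$, use the factor $e^{-\eta'^2\xi^2/2}$ in (7). Since $|e^{-\zeta z}|=e^{-z^2}$, the three ranges together contribute $n^{-\omega(1)}\phi(z)$.

*Step 4: tails and standardization.* By Steps 2 and 3, the function $\gamma=\ln(f/\phi)$ and its first two derivatives are $O(B^{-1/2})$ on $|z|\le2\ln n$. Hoeffding's inequality, applied to $\Delta$ and to $X$ at $z=0$, shows that $f$ has negligible mass outside $|z|\le\ln n$.

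Choose a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Let $f^*$ be the density proportional to $\phi(z)\exp(\chi(z/\ln n)\gamma(z))$. Its distance from $f$ is negligible, and uniformly on $\mathbb R$,
$$f^*/\phi=1+O(B^{-1/2}),\qquad(\ln f^*)''=-1+O(B^{-1/2}).$$

Both $f$ and $f^*$ have polynomially bounded fourth moments, so their means and variances differ negligibly. The blur preserves the mean of $R_v$ and adds $O(\eta_0^2)=O(n^{-20})(\sigma^\circ)^2$ to its variance. Thus $\sigma_v\sim\sigma^\circ$ in rescaled units, which proves (6).

Let $f_v$ be $f^*$ standardized to mean $0$ and variance $1$. The coefficients of this standardization differ by $O(n^{-20})$ from those of standardization by $(\mu_v,\sigma_v)$. Since $\int(1+|z|)|f^{*\prime}(z)|\,dz\le C$, the resulting laws differ by $O(n^{-20})$. All the claims follow. ∎

We also use a self-normalized martingale bound.

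**Theorem 17 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $\xi_j$ be adapted real variables with $\mathbb E[e^{t\xi_j}\mid\mathcal F_{j-1}]\le e^{t^2R^2/2}$ for all $t$. Let $Y_j$ be predictable vectors, and put $V=I+\sum_{j\le N} Y_jY_j^{\mathsf T}$. With probability at least $1-\delta$,*
$$\Bigl\|\sum_{j\le N}\xi_jY_j\Bigr\|_{V^{-1}}^2\le2R^2\ln\bigl(\sqrt{\det V}/\delta\bigr).$$

**Reduction to a smooth model.** Since $H$ is bounded, regularity can be tested efficiently on a polynomial grid, up to a factor $2$ in the two lower bounds of Definition 8. By Theorem 7, it passes from the true cascade to the blurred one, and back, at the cost of that factor. The factor does not affect Lemma 16.

Define a model $P^*$ with uniform seeds and
$$M_v=ab+s(\mu_v+\sigma_vz_v).$$
Given the past, $z_v$ has density $f_v$ if $v$ is regular, and density $\phi$ (so that $g_v=0$) otherwise. These densities depend on earlier messages but not on $\theta$.

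Removing the noise $\tau Z_v$ from the blurred cascade costs at most $n^2\tau/(\kappa\eta^H)=o(1)$. Coupling vertex by vertex with Lemma 16 then shows that the laws of $(\theta,M)$ in the blurred model and in $P^*$ are at distance $o(1)$.

Up to a term free of $\vartheta$, the log likelihood of $P^*$ is $\hat{\mathcal L}+F$, where
$$F(\vartheta)=\sum_vg_v(z_v(\vartheta)).$$

**Bounds on the derivatives.** Work under $P^*$, and call the true parameter $\vartheta^0$. Let $\varepsilon=n^{-c}$ bound every $|g_v''|$.

Each $z_v(\vartheta)$ is affine in $\vartheta$, with gradient $X_v=(M_v,-1)^{\mathsf T}/\sigma_v$. With $\mathbf e=(1,0)^{\mathsf T}$, it follows that for every $\vartheta$,

$$-\nabla^2\hat{\mathcal L}(\vartheta)=\sum_vX_vX_v^{\mathsf T}+\frac N{\vartheta_1^2}\mathbf e\mathbf e^{\mathsf T},\qquad-\varepsilon J\preceq\nabla^2F(\vartheta)\preceq\varepsilon J, \tag{8}$$

where $J=-\nabla^2\hat{\mathcal L}(\vartheta^0)$.

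Write $X_v=Y_v+sz_v\mathbf e$, where $Y_v=(ab+s\mu_v,-1)^{\mathsf T}/\sigma_v$ is predictable. With probability $1-o(1)$, all vertices are regular and $\sum_v z_v^2\le2N$. On this event, $|ab+s\mu_v|\le3$ and $n^{-C}\le\sigma_v\le3$. Therefore

$$cNI\preceq\sum_vY_vY_v^{\mathsf T}+N\mathbf e\mathbf e^{\mathsf T}\preceq CJ. \tag{9}$$

In particular, $V=I+\sum_v Y_vY_v^{\mathsf T}$ satisfies $V\preceq CJ$ and $\ln\det V=O(\ln n)$.

The gradients at the true parameter are

$$\nabla\hat{\mathcal L}(\vartheta^0)=-\sum_vz_vY_v-s\mathbf e\sum_v(z_v^2-1),\qquad\nabla F(\vartheta^0)=\sum_vg_v'(z_v)Y_v+s\mathbf e\sum_vz_vg_v'(z_v).$$

We have $g_v'(z)=f_v'(z)/f_v(z)+z$, and $f_v$ has mean $0$ and variance $1$. Integration by parts shows that $g_v'(z_v)$ and $z_vg_v'(z_v)$ have conditional mean zero. Thus all four sums are martingales.

Since $g_v'$ is $\varepsilon$-Lipschitz and centered, $|g_v'(z)|\le\varepsilon(1+|z|)$. The density $f_v$ is strongly log-concave, so $z_v$ and $g_v'(z_v)$ are conditionally sub-Gaussian with constants $C$ and $C\varepsilon$.

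Apply Theorem 17 to the two sums containing $Y_v$, and Chebyshev's inequality to the other two. With (9), this gives

$$\|\nabla\hat{\mathcal L}(\vartheta^0)\|_{J^{-1}}=O_P(\sqrt{\ln n}),\qquad\|\nabla F(\vartheta^0)\|_{J^{-1}}=O_P(\varepsilon\sqrt{\ln n}). \tag{10}$$

**The posterior under $P^*$.** By (9) and $N\ge n^\kappa$, the ellipse $\|\vartheta-\vartheta^0\|_J\le\ln n$ has diameter $o(1)$. On it, the Hessian of $\hat{\mathcal L}$ is $-(1+o(1))J$. By (10), with probability $1-o(1)$, the values of $\hat{\mathcal L}$ on its boundary are below $\hat{\mathcal L}(\vartheta^0)$. Concavity then places $\hat\vartheta$ inside it. From (8) and (10),

$$\hat\vartheta-\vartheta^0=o_P(1),\qquad\hat J=(1+o_P(1))J,\qquad\|\nabla F(\hat\vartheta)\|_{\hat J^{-1}}=o_P(1).$$

Set $u=\hat J^{1/2}(\vartheta-\hat\vartheta)$. Taylor's theorem gives
$$(\hat{\mathcal L}+F)(\vartheta)-(\hat{\mathcal L}+F)(\hat\vartheta)=-\tfrac12\|u\|^2+o_P(1)$$
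uniformly for bounded $u$. On the whole parameter set $\vartheta_1$ is bounded, so by (8) the same difference is at most $1-c\|u\|^2$ with probability $1-o(1)$.

The prior density of $\vartheta$ is bounded. Almost surely, $\vartheta^0$ is an interior point at which it is continuous and positive. By dominated convergence, the distance between the posterior law of $u$ and $\mathcal N(0,I_2)$ tends to zero in probability. Under $P^*$, the two pairs in Theorem 9 are therefore at distance $o(1)$. The same then holds in the blurred model.

For fixed $\theta$, each pair is an efficient randomized function of $M$. Apply Theorem 7 to each pair and average over $\theta$. This proves Theorem 9. ∎

**Proof of Corollary 10.** We have the exact identities

$$a-\hat a=\frac{\vartheta_1-\hat\vartheta_1}{\vartheta_1\hat\vartheta_1},\qquad b-\hat b=\frac{(\vartheta_2-\hat\vartheta_2)-\hat b(\vartheta_1-\hat\vartheta_1)}{\vartheta_1-1}.$$

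Consistency of $\hat\vartheta$ passes to the true cascade by Theorem 7. Hence
$$\frac{a-\hat a}{\mathrm{se}(a)}=\bigl\langle\nu,\hat J^{1/2}(\vartheta-\hat\vartheta)\bigr\rangle+o_P(1)$$
for a unit vector $\nu$ that is efficiently computable from $M$.

The number $y=(\tilde a-\hat a)/\mathrm{se}(a)$ is also efficiently computable. By Theorem 9, for every $t'>t$,
$$\Pr[|\tilde a-a|\le t\,\mathrm{se}(a)]\le\Pr[|\langle\nu,Z\rangle-y|\le t']+o(1)\le2\Phi(t')-1+o(1).$$
The last step holds because $Z$ is independent of $(\nu,y)$. Now let $t'\downarrow t$. For $\tilde a=\hat a$ we have $y=0$, and using $t'<t$ gives the matching lower bound. The proof for $b$ is identical. ∎

### 5.3. Proof of the regularity criterion, Proposition 11

By the transfer in Section 5.2, it suffices to prove regularity of the blurred cascade with the two lower bounds doubled.

We use the following observation. Suppose that the messages $M_w$ of $\mathcal{NA}(v)$ are independent, and that $|\mathbb Ee^{\mathrm i\xi\omega_{wv}M_w}|\le1-n^{-o(1)}$ for all $|\xi|\ge\xi_0$. Then, outside a negligible event,

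$$\sum_w\bigl(1-\cos(\xi\omega_{wv}(M_w-y))\bigr)\ge kn^{-o(1)}\quad\text{for all }|y|\le5,\ \ \xi_0\le|\xi|\le n^{16H}. \tag{11}$$

Indeed, each term has mean at least $n^{-o(1)}$. Apply Hoeffding's inequality on a polynomial grid of pairs $(\xi,y)$, and extend it using the polynomial Lipschitz constant of the sum.

For uniform seeds, $r_v\in[1/2,1]$ outside a negligible event, and the observation applies with $\xi_0=1/2$. This proves (i).

For (ii), we show by induction on $t\ge1$ that, with probability $1-o(1)$:

- every $v\in S_t$ is regular and has $\sigma_v\ge k^{-t/2}n^{-o(1)}$;
- the messages of $S_t$ have range at most $\bar r_t=k^{-t/2}n^{o(1)}$.

For $t=1$, the first assertion follows from (11), the inequality $1-\cos x\le x^2/2$, and (6).

To bound the range at time $t$, let $P_t$ be the biadjacency matrix divided by $k$, and let $Q$ be the projection orthogonal to the constant vectors. By symmetry among the active neighbors, the vector of messages satisfies
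$$M(t)=ab\,\mathbf 1+sP_tM(t-1)+\zeta(t).$$
Given the past, the entries of $\zeta(t)$ are independent and centered. Apply Hoeffding's inequality to $T_v-\mu_vD_v$ and $D_v$, and use $|R_v-\mu_v|\le\bar r_{t-1}$, with $\bar r_0=1$. This shows that the entries are sub-Gaussian with constant $k^{-t/2}n^{o(1)}$.

Let $\zeta(0)$ be the vector of centered seeds. Then
$$QM(t)=\sum_{j=0}^ts^{t-j}\,QP_t\cdots P_{j+1}\,\zeta(j).$$
The rows of the $j$th matrix have norm at most $k^{-(t-j)/2}n^{o(1)}$. A sub-Gaussian tail bound for each entry of each summand gives the required range.

Finally, take $v\in S_{t+1}$ and condition on generations $0,\dots,t-1$. By Lemma 16, the messages of $\mathcal{NA}(v)$ are independent, and each is within $n^{-c}$ of a normal variable with standard deviation at least $k^{-t/2}n^{-o(1)}$. Hence (11) holds with $\xi_0=1/(2\bar r_t)$. Evaluating it at $\xi_0$ gives
$$\min_y\sum_w(M_w-y)^2\ge k^{1-t}n^{-o(1)}.$$
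Thus $r_v\ge2n^{-t-1}$, and (11) implies (3) with room to spare. Inequality (6) gives the bound on $\sigma_v$. ∎

### 5.4. Proof of the tracing theorem, Theorem 12

Index the three vertices by $1,2,3$, and put $u_j=\mathbf 1_{\mathcal I(j)}/D_j$. These vectors are indexed by the at most $3K$ active neighbors of the three vertices. Let $W$ be the vector of those neighbors' messages in one coordinate.

With probability $1-o(1)$, the following all hold:

- No infector set contains another. Each containment has probability at most $2(1-\kappa^2)^k$.
- $D_1\ne D_3$. The atoms of $D_1$ have mass $O(k^{-1/2})$.
- All coordinates of $Z_1,Z_2,Z_3$ are at most $\ln n$ in absolute value.
- $|R_1-R_3|\ge n^{-2}$ in the first coordinate. This holds because $u_1-u_3$ has an entry of size at least $1/n$.

By the first property, the $u_j$ are not collinear. So the integer vectors
$$\alpha^*=D_1D_2D_3(u_1-u_3),\qquad\beta^*=D_1D_2D_3(u_2-u_3)$$
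are linearly independent. The vector $z^*=(\alpha^*,\beta^*)$ has norm at most $n^3$.

**Any nonzero multiple of $z^*$ suffices.** Given such a multiple $(\alpha,\beta)$, choose its sign so that $\langle\alpha,W\rangle$ has the sign of $M_1-M_3$ in the first coordinate. Then $\alpha$ is a positive multiple of $u_1-u_3$.

Its largest entries mark $\mathcal I(1)\setminus\mathcal I(3)$, and its smallest mark $\mathcal I(3)\setminus\mathcal I(1)$. Since $D_1\neq D_3$, its other nonzero entries mark the intersection. This determines $R_1$ and $R_3$. Solving $M_j=ab+sR_j$ for $j=1,3$ gives $\theta$ with error $O(n^2\tau\ln n)$, which is at most $n^3\tau$.

**An integer relation free of $\theta$.** For an integer vector $z=(\alpha,\beta)$, define

$$\Lambda(z)=(M_2-M_3)\langle\alpha,W\rangle-(M_1-M_3)\langle\beta,W\rangle,$$
$$P_z(W)=\langle\beta^*,W\rangle\langle\alpha,W\rangle-\langle\alpha^*,W\rangle\langle\beta,W\rangle.$$

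The linear form $\Lambda$ is observable. By (1),

$$\Bigl|\Lambda(z)-\frac{s\,P_z(W)}{D_1D_2D_3}\Bigr|\le n\tau\|z\|. \tag{12}$$

By unique factorization, $P_z$ is the zero polynomial exactly when $z$ is a multiple of $z^*$.

A nonzero integer quadratic form $P$ satisfies $\Pr[|P(W)|\le\varepsilon]\le4\sqrt\varepsilon$. If it contains a term $W_i^2$, condition on the other variables and factor it over $\mathbb C$. Otherwise, write $P=W_iU+U'$, where $U$ is a nonzero integer linear form and $U,U'$ are free of $W_i$. Then split according to whether $|U|\le\sqrt\varepsilon$.

Say that $z$ *passes at level $\Gamma$* if $0<\|z\|\le\Gamma$ and $|\Lambda(z)|\le2n\Gamma\tau$ in all $m$ coordinates. By (12), passing forces $|P_z(W)|\le n^5\Gamma\tau$ in every coordinate. Given the infector sets, for a fixed $z$ that is not a multiple of $z^*$, the latter event has probability at most

$$\bigl(4\sqrt{n^5\Gamma\tau}\bigr)^m. \tag{13}$$

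**Part (i).** Enumerate the at most $2^{3K}$ triples of nonempty candidate infector sets, and form the vector $z$ of each. Choose one that passes at level $n^3$. The true triple passes. Since $L\ge20\log_2n$, the bound (13) is at most $2^{-mL/4}$. So a non-multiple passes with probability at most $2^{3K-mL/4}=o(1)$.

**Part (ii).** Let $\Lambda_i$ be the coefficients of $\Lambda$, and compute integers $l_i$ with $|l_i-\Lambda_i/\tau|\le1$. Consider the lattice of vectors $(z,\sum_il_iz_i)$ with $z$ integral. It has rank at most $6K$, and $z^*$ gives a vector of norm at most $2n^4$.

In rank $r$, the algorithm of Lenstra et al. (1982) finds in polynomial time a nonzero vector within a factor $2^{(r-1)/2}$ of the shortest. Here its output passes at level $\Gamma=2^{3K+1}n^4$. By (13), the probability that any non-multiple passes is at most
$$(3\Gamma)^{6K}\cdot4\sqrt{n^5\Gamma\tau}=2^{(18+o(1))K^2-L/2}=o(1).\qquad∎$$

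### 5.5. Proof of the barrier, Corollary 13

Put $\delta=2n^{-17H}$. In the blurred cascade, given the past and the infector set, each message is normal with standard deviation at least $\kappa\eta^H/n$. Changing $b$ by at most $\delta$ therefore changes the law of the blurred cascade by at most $\delta n^{13H+3}\le2/n$. By Theorem 7, efficient tests distinguish the corresponding true cascades with advantage at most $4/n$.

For (i), note that
$$\Pr_b[|\tilde b-b|<\delta/2]\le\Pr_b[\tilde b<b+\delta/2]-\Pr_b[\tilde b<b-\delta/2].$$
Average over $\theta$, and substitute $b+\delta$ for $b$ in the last term. The two terms now concern the same event at parameters $\delta$ apart. The average is therefore at most $4/n+O(\delta)$.

For (ii), fix an interior point $\theta'=(a,b)$. If the data are generated at $\theta'$, keep only the true infector set in each factor of the likelihood. With probability $1-o(1)$, every vertex then contributes at least
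$$L\ln2-K\ln(1/\kappa)-\ln^2n>0$$
to $\mathcal L(\theta')$.

Now generate the data at $(a,b+y)$, with $y$ uniform on $[0,\delta]$. Under $\theta'$, the residual of $M_v$ for a candidate infector set with average $R'$ is
$$ay+s(R_v-R')+\tau Z_v.$$
Changing $y$ shifts all messages of a generation equally, so $R_v-R'$ does not depend on $y$. Hence the probability that some residual is at most $\sqrt\tau$ in absolute value is at most $n2^{K+1}\sqrt\tau/(\kappa\delta)=o(1)$. Outside that event, every vertex contributes at most $L\ln2-1/(2\tau)<0$.

So for some fixed $y\in[0,\delta]$, the sign of $\mathcal L(\theta')$ distinguishes $(a,b)$ from $(a,b+y)$ with probability $1-o(1)$. An efficient procedure that finds this sign would have advantage at least $1/3-o(1)$, a contradiction. ∎
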